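\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Mode}{\textup{Mode}\,(p_{ij},q_{ij})}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}
\begin{document}

\title{Approximating Synchronization and Makespan\\ for Jobs with Multiple Modes and Tail Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A single machine processes $n$ jobs without idle time. Each job has several modes, and a mode fixes both a processing time and an off-machine tail time. Chen, van der Gaast and Zhang showed that the latest completion time, the earliest completion time and their difference, the spread, are NP-hard to optimize, and asked for approximation algorithms. We give algorithms and lower bounds for all three objectives. Let $\pmax$ be the largest processing time. Unless P\,=\,NP, the spread has no multiplicative approximation, even with two modes per job. Nevertheless, for any number of modes, it can be approximated in polynomial time within an additive $O(\pmax\min\{k,\log(n+1)\})$, where $k$ is the number of distinct processing times. For fixed $k\ge3$ this is optimal up to a constant factor unless P\,=\,NP. For the latest and the earliest completion time we give approximation schemes with running time $2^{O(\eps^{-1}\log^2\eps^{-1})}$ times a polynomial. Under the Exponential Time Hypothesis, the exponent is optimal up to polylogarithmic factors, already for two modes. All three two-mode problems turn out to be strongly NP-hard. If the job sequence is prescribed, the spread admits a fully polynomial approximation scheme.

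\smallskip\noindent
\textbf{Keywords:} scheduling, operational mode, tail time, approximation algorithm, discrepancy
\end{abstract}

\section{Introduction}\label{sec:intro}

A printed liquid crystal cell keeps changing color after the print head has left it, and a concrete component keeps curing after it has been cast. In both cases the planner chooses a recipe that determines how long the item occupies the machine and how long it matures afterwards. \citet{CGZ} model this by giving each job a list of modes, each a pair of a processing time and a tail time. Their motivating objective is synchronization. A printed film is stabilized in one step, so all its cells should be ready at nearly the same moment.

They prove that minimizing the spread $D_{\max}=C_{\max}-C_{\min}$, minimizing $C_{\max}$ and maximizing $C_{\min}$ are NP-hard with two modes and strongly NP-hard with many. This leaves open how well one can synchronize in polynomial time, and approximation is the first research direction they propose. The spread is awkward to approximate because it is a difference of two large numbers. An error of one percent of the horizon may exceed the optimal spread by any factor. A useful guarantee must keep the errors made on different jobs from adding up.

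Our contributions are the following.
\begin{itemize}
\item Perfect synchronization is NP-hard to recognize, even with two modes, so every guarantee for the spread needs an additive term. We obtain an additive error of $O(\log(n+1))$ processing times for all instances. We also obtain an error of at most $\pmax^2+2\pmax$, which depends neither on the number of jobs, nor on the number of modes, nor on the tails.
\item The objectives $C_{\max}$ and $C_{\min}$ admit efficient polynomial-time approximation schemes (EPTASs) for any number of modes. They also admit additive error $2r\pmax$ when only $r$ different ratios occur between processing times of the same job.
\item The dependence of these schemes on $\eps$ is nearly optimal under the Exponential Time Hypothesis (ETH), even for two modes. The reductions also show that the three two-mode problems are strongly NP-hard, which was left open by \citet{CGZ}.
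\item For a prescribed sequence, their pseudo-polynomial algorithm for the spread can be turned into a fully polynomial-time approximation scheme (FPTAS).
\end{itemize}
One gap remains. We do not determine whether additive error $O(\pmax)$ is achievable on all instances. We also do not treat total weighted completion time.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:prelim} defines the problems, tabulates the results, proves the lemmas we need and treats fixed sequences. Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:conc} lists open questions.

\section{Literature review}\label{sec:lit}

Our problems come from scheduling with tails, and most of our tools come from discrepancy theory. We review the two areas in turn.

\subsection{Scheduling with delivery times and controllable processing times}

With one mode per job, sequencing by non-increasing tail minimizes the makespan \citep{Jackson}. \citet{HS} give approximation schemes in the presence of release dates. \citet{SW} extend these to processing times that can be compressed at a cost, and \citet{CLT} study discrete choices of processing time. In these models, the choice of a processing time does not change the tail.

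If a common completion time is fixed, each mode becomes a time interval. Selecting one interval per job without overlaps is polynomially solvable for two intervals per job and NP-complete for three \citep{Keil}. In our model the intervals must also leave no gaps.

\subsection{Rounding under prefix constraints}

Fractional values can be rounded with error less than one on all prefixes of two orders \citep{Knuth}. For a fixed number of orders, repeated halving of the set of fractional variables gives logarithmic error \citep{Bohus}. \citet{BK} use repeated halving to obtain additive error $O(\pmax\log n)$ for maximum flow time on unrelated machines, and \citet{BLRT} prove a logarithmic bound for weighted prefixes of matroid bases. \citet{BRS} relate flow time to the prefix Beck--Fiala problem. They obtain a better bound when each job has the same release date on all machines. In our setting the modes of a job can lie at unrelated positions.

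We also use the digit-by-digit rounding of \citet{LSV}, and the idea of uncrossing followed by greedy rounding, which appears in the ring loading algorithm of \citet{SSW}.

\subsection{Connection to the present work}

We know of no earlier approximation guarantee for the model of \citet{CGZ}. Lemmas~\ref{lem:log} and~\ref{lem:lists} below adapt the known rounding methods just described, and we include their proofs in the form we need. They become applicable once the spread is expressed, up to one processing time, by prefix constraints that do not mention the sequence.

Our lower bound for $C_{\max}$ and $C_{\min}$ reuses a device of \citet{CGZ}: a positive combination of prefix inequalities forces all of them to be tight. We choose the multipliers as products of small primes. This keeps every processing time polylogarithmic, which is what a nearly tight bound on the running time requires.

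\section{Problem description and preliminaries}\label{sec:prelim}

After fixing notation, we show how to evaluate a mode assignment and how to round a fractional one. We then deal with fixed sequences.

\subsection{Problem definition}

Job $j\in\{1,\dots,n\}$ has modes $(p_{ij},q_{ij})\in\mathbb Z_{\ge0}^2$ for $i=1,\dots,\delta_j$, and $\delta=\max_j\delta_j$. A schedule selects one mode per job and a sequence. The machine works without interruption from time zero. A job started at time $S$ in mode $(p,q)$ releases the machine at $S+p$ and completes at $S+p+q$. We call $e_{ij}=p_{ij}+q_{ij}$ the \emph{span} of a mode.

The problem $1|\Mode|\gamma$ asks to minimize $\gamma=C_{\max}$ or $\gamma=D_{\max}$, or to maximize $\gamma=C_{\min}$. Optimal values carry a star, and $\bar\pi$ in the middle field indicates a prescribed sequence. We assume $\pmax=\max_{i,j}p_{ij}\ge1$, since otherwise the completion times are just the tails and the problems are easy. Logarithms are binary. Two further parameters are used.
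\begin{itemize}
\item $\sigma$ is the sum of the \emph{distinct} processing times. If there are $k$ of them, then $\sigma\le k\pmax$. In all cases $\sigma\le\pmax(\pmax+1)/2$.
\item $r$ is the number of distinct ratios $p_{ij}/p_{i'j}\le1$, taken over all jobs $j$ and modes $i\ne i'$ with $p_{i'j}>0$.
\end{itemize}
For example, if $p_{ij}=a_is_j$ for mode factors $a_i$ and job sizes $s_j$, then $r\le\binom{\delta}{2}$, whatever the sizes and tails are. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Summary of main results}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Problem & Result & Reference\\
\midrule
$D_{\max}$ & additive error $O(\min\{\pmax\log(n+1),\sigma\})$ & Theorem~\ref{thm:spread}\\
$D_{\max}$, $\delta=2$ & no ratio, no error below $\pmax/3$ (if P\,$\ne$\,NP) & Theorem~\ref{thm:zero}\\
$D_{\max}$, $\bar\pi$ & FPTAS & Theorem~\ref{thm:fixed}\\
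\addlinespace
$C_{\max}$, $C_{\min}$ & additive error $O(\min\{\pmax\log(n+1),\sigma,r\pmax\})$ & Theorem~\ref{thm:add}\\
$C_{\max}$, $C_{\min}$ & EPTAS with exponent $O(\eps^{-1}\log^2\eps^{-1})$ & Theorem~\ref{thm:eptas}\\
$C_{\max}$, $C_{\min}$, $\delta=2$ & strongly NP-hard & Theorem~\ref{thm:eth}\\
 & exponent $\eps^{-1}/\mathrm{polylog}(\eps^{-1})$ needed (ETH) & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{A preliminary lemma for a fixed mode assignment}

A \emph{fractional assignment} is a vector $x\ge0$ with $\sum_ix_{ij}=1$ for every job $j$. Mode assignments are the integral ones. Define the \emph{profiles}
\[
W_x(t)=\sum_{q_{ij}\ge t}p_{ij}x_{ij},\qquad
W^+_x(t)=\sum_{q_{ij}>t}p_{ij}x_{ij},\qquad
V_x(t)=\sum_{e_{ij}>t}p_{ij}x_{ij}.
\]

\begin{lemma}\label{lem:profile}
Let $y$ be a mode assignment and $t$ a real number. For every sequence:
\begin{itemize}
\item[(a)] $C_{\max}\ge W_y(t)+t$, if some selected tail is at least $t$;
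\item[(b)] $C_{\min}\le W^+_y(t)+t+\pmax$, if some selected tail is at most $t$;
\item[(c)] $C_{\min}\le V_y(t)+t$, if some selected span is at most $t$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(d)] if the jobs are sequenced by non-increasing tail, a job with tail $t$ completes in the interval $[W^+_y(t)+t,\ W_y(t)+t]$;
\item[(e)] if they are sequenced by non-increasing span, a job with span $t$ completes no earlier than $V_y(t)+t$.
\end{itemize}
\end{lemma}

\begin{proof}
The last job with tail at least $t$ releases the machine no earlier than $W_y(t)$, which gives (a). The first job with tail at most $t$ is preceded only by jobs with larger tails. As there is no idle time, it starts by time $W_y^+(t)$, which gives (b). The same argument with spans gives (c). In (d), every job with a larger tail precedes the job in question and no job with a smaller tail does. In (e), every job with a larger span precedes it.
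\end{proof}

\subsection{Rounding lemmas}

Here each job owns some \emph{items}, each with a size in $[0,P]$, where $P>0$. The items of all jobs are arranged in one linear order. The \emph{load} of a set of items under $x$ is the sum of their sizes weighted by their $x$-values. When the items are the modes, ordered by non-increasing tail or span, the profiles are loads of prefixes.

The first lemma allows some extra structure, needed for the approximation schemes. There may be \emph{slots}, and \emph{links} joining jobs to slots. A \emph{solution} gives nonnegative values to items and links so that the items and links of each job sum to one, and the links of each slot sum to one.

\begin{lemma}\label{lem:log}
Let $x$ be a solution in which the items have total load $\Lambda$. In polynomial time one can find an integral solution in which the load of every prefix differs from its load under $x$ by at most $2P\bigl(\log(\Lambda/P+1)+4\bigr)$.
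\end{lemma}

\begin{proof}
We work in rounds. In a round, we choose $g$ disjoint groups of items that together contain all fractional items. We fix all integral variables and the load of each group, and move to a vertex of the resulting polytope of solutions.

We claim that this vertex has at most $2g$ fractional items. Suppose it has $m>2g$. Consider the bipartite graph on jobs and slots formed by the fractional links. Within a component, subtracting the slot equations from the job equations shows that the fractional items have an integral sum. A component therefore owns no fractional item or at least two, and at most $m/2$ components own any.

Since $m/2+g<m$, there is a nonzero vector $d$ on the fractional items that has sum zero in each component and load zero in each group. On a tree, any prescribed vertex sums are realized by real edge values, provided the two sides of the tree have equal totals. So $d$ extends to a spanning tree of each component in such a way that its sum at every job and slot is zero. A small move along $d$ or $-d$ stays in the polytope, which is impossible at a vertex. This proves the claim.

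In the first round, scan all items in order and close a group as soon as its load reaches $P$. This creates $g_0\le\Lambda/P+1$ groups, each of load at most $2P$. A prefix splits at most one group, so its load changes by at most $2P$. At most $2g_0$ items remain fractional.

In each later round, divide the $m$ fractional items into $\lceil m/4\rceil$ groups of at most four consecutive ones. A prefix splits at most one group. The loads of its two parts change by opposite amounts, and one part has at most two items. The prefix load thus changes by at most $2P$. The new number $m'$ of fractional items satisfies $m'\le2\lceil m/4\rceil$, so $m'-3\le(m-3)/2$. After $\lceil\log g_0\rceil$ such rounds, at most four items are fractional.

Finally, fix the integral variables and move to a vertex without any group constraints. The remaining constraint matrix is totally unimodular, so this vertex is integral. Prefix loads change by at most $4P$. The total change is at most $2P+2P\lceil\log g_0\rceil+4P$, as required.
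\end{proof}

The next two lemmas have no slots, and their errors do not depend on the number of jobs.

\begin{lemma}\label{lem:lists}
Suppose the items are partitioned into lists, and the sizes along each list are monotone. For any fractional assignment $x$, one can find in polynomial time an integral assignment that changes the load of every initial segment of every list by at most $2P$. On a list whose items all have size $p$, the change is at most $p$.
\end{lemma}

\begin{proof}
Require each job to select one item. Require also that the number of items selected in each initial segment lie between the floor and the ceiling of its $x$-sum. The jobs and the initial segments form two laminar families, so the system is totally unimodular. It is satisfied by $x$, and hence has an integral solution $y$ that can be found by linear programming.

Consider a list with sizes $p_1,p_2,\dots$, and put $\Delta_h=\sum_{a\le h}(y_a-x_a)$. Then $|\Delta_h|<1$ and
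\[
\sum_{a\le h}p_a(y_a-x_a)=p_h\Delta_h+\sum_{a<h}(p_a-p_{a+1})\Delta_a .
\]
By monotonicity, the absolute value of this sum is at most $p_h+|p_1-p_h|$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let the items be the modes, in any order, with their processing times as sizes. For any fractional assignment, one can find in polynomial time an integral assignment that increases every prefix load by less than $2r\pmax+1$. One can also find one that decreases every prefix load by less than this amount.
\end{lemma}

\begin{proof}
We first solve a signing problem. Let $(u_a,v_a)$ be disjoint pairs of items, where $v_a$ has size $s_a>0$ and $u_a$ has size $\rho s_a$ for a common $\rho\in[0,1]$. For a vector $z$ and a prefix $X$, put
\[
A(X)=\sum_{a:\,u_a\in X}s_az_a,\qquad B(X)=\sum_{a:\,v_a\in X}s_az_a .
\]
We construct signs $z_a\in\{-1,1\}$ such that
\begin{equation}\label{eq:sign}
\rho A(X)-B(X)\le2\pmax\qquad\text{for every prefix }X.
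\end{equation}

Start from $z=0$, and call $a$ \emph{free} while $|z_a|<1$. Suppose that $a$ and $b$ are free, that $u_a$ precedes $u_b$, and that $v_b$ precedes $v_a$. Decrease $z_a$ at rate $1/s_a$ and increase $z_b$ at rate $1/s_b$, until one of them is no longer free. No $A(X)$ increases and no $B(X)$ decreases. Repeat this step as long as possible. At the end, $A(X)\le0\le B(X)$ for all $X$, and the free indices appear in the same order among the $u_a$ as among the $v_a$.

Round the free coordinates to $\pm1$ in this order, keeping the accumulated change of $\sum_as_az_a$ in $[-\pmax,\pmax]$. This is possible because the two available changes have opposite signs and differ by $2s_a\le2\pmax$. Now $A(X)\le\pmax$ and $B(X)\ge-\pmax$, which proves \eqref{eq:sign}.

Next let $N$ be the number of items, and take the least $H$ with $2^H>2N\pmax$. Round the given assignment down to multiples of $2^{-H}$, and add the deficit of each job to one of its items. Every prefix load changes by less than one.

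For $h=H,H-1,\dots,1$, proceed as follows. Each job has an even number of items whose values are odd multiples of $2^{-h}$. Pair them within the job, and split the pairs into at most $r$ classes by their size ratio. Choose signs satisfying \eqref{eq:sign} in each class, and arbitrary signs for pairs of two items of size zero. Add $2^{-h}z_a$ to the value of $u_a$ and subtract it from the value of $v_a$. The result is a fractional assignment with values in $2^{-(h-1)}\mathbb Z$. Each prefix load has increased by at most $2^{-h}\cdot2r\pmax$.

Summing over $h$ proves the first statement. For the second, negate all signs at each step.
\end{proof}

\subsection{Approximation under a fixed job sequence}

The spread is NP-hard to minimize even for a prescribed sequence \citep[Theorem~1]{CGZ}. We observe that the dynamic program in their Theorem~2 reaches few states when the spread is small. This allows scaling relative to the spread itself.

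\begin{theorem}\label{thm:fixed}
Problem $1|\Mode,\bar\pi|D_{\max}$ admits an FPTAS.
\end{theorem}

\begin{proof}
We first decide, for an integer $D\ge0$, whether all completion times fit into some window $[\ell,\ell+D]$ with $\ell$ integral. The first job completes at one of at most $\delta$ times, so there are at most $\delta(D+1)$ candidates for $\ell$.

For each candidate and for $j=1,\dots,n$, compute the times at which job $j$ can release the machine while jobs $1,\dots,j$ all complete in the window. These times lie in $\bigcup_i[\ell-q_{ij},\ell+D-q_{ij}]$, so there are at most $\delta(D+1)$ of them. They are obtained from the times for job $j-1$ by trying every mode. The test is therefore polynomial in $D$ and the input size.

Let $0<\eps\le1$, and run the test with $D=0$. If it fails, consider each power of two $G$ with $1\le G\le n\pmax+\max_{i,j}q_{ij}$. Round all data down to multiples of $g=\eps G/(2n+2)$. In units of $g$, find the least feasible $D\le6(n+1)/\eps$, if there is one. Return the best of the resulting schedules, evaluated with the original data.

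Rounding lowers every completion time by an amount in $[0,(n+1)g]$, so it changes the spread of any schedule by at most $\eps G/2$. For the value $G$ with $G\le D^*_{\max}<2G$, the rounded optimum is at most $3G$ and is therefore found. Its true spread is at most $D^*_{\max}+\eps G\le(1+\eps)D^*_{\max}$.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

From now on, both the modes and the sequence are to be chosen. The number of modes is unrestricted throughout this section.

\subsection{Problem $1|\Mode|D_{\max}$}

By Lemma~\ref{lem:profile}, the spread is small when $W_y(t)+t$ is nearly constant between the smallest and the largest selected tail. Once those two tails are known, this is a linear condition.

\begin{theorem}\label{thm:spread}
For $1|\Mode|D_{\max}$, one can compute in polynomial time a schedule with
\[
D_{\max}\le D^*_{\max}+\min\bigl\{(4\log(n+1)+17)\,\pmax,\ \ 2\sigma+\pmax\bigr\}.
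\]
In particular, $D_{\max}\le D^*_{\max}+\pmax^2+2\pmax$.

Suppose in addition that the modes of all jobs are given in $\kappa$ lists, along each of which the tails are non-increasing and the processing times are monotone. Then additive error $(4\kappa+1)\pmax$ is achievable in polynomial time.
\end{theorem}

\begin{proof}
For each pair $q^-\le q^+$ of tails in the input, delete the modes whose tails lie outside $[q^-,q^+]$. Skip the pair if some job loses all its modes. Otherwise minimize $U-L$ over real numbers $L,U$ and fractional assignments $x$, subject to
\[
W_x^+(t)+t\ge L,\qquad W_x(t)+t\le U\qquad\text{for every remaining tail }t.
\]
Keep a solution of smallest value over all pairs.

Take an optimal schedule, and let $q^-$ and $q^+$ be its smallest and largest tails. By Lemma~\ref{lem:profile}(a) and (b), its assignment is feasible for this pair with $U=C_{\max}$ and $L=C_{\min}-\pmax$. The solution we keep therefore satisfies $U-L\le D^*_{\max}+\pmax$.

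Suppose we round $x$ to an assignment $y$ of the remaining modes, changing $W$ and $W^+$ by at most $\Gamma$ everywhere. Sequence the jobs by non-increasing tail. By Lemma~\ref{lem:profile}(d), all completion times lie in $[L-\Gamma,U+\Gamma]$. Hence
\[
D_{\max}\le D^*_{\max}+\pmax+2\Gamma .
\]

Order the modes by non-increasing tail. Their total load is at most $n\pmax$, so Lemma~\ref{lem:log}, without slots, gives $\Gamma=2\pmax(\log(n+1)+4)$. Alternatively, form one list for each processing time. Every value of $W$ or $W^+$ is a sum of loads of initial segments, one from each list, so Lemma~\ref{lem:lists} gives $\Gamma=\sigma$. With the $\kappa$ given lists, the same lemma gives $\Gamma=2\kappa\pmax$.
\end{proof}

The last part applies with $\kappa=\delta$ if, for each mode index, the processing time is a monotone function of the tail.

\subsection{Problems $1|\Mode|C_{\max}$ and $1|\Mode|C_{\min}$}

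These objectives constrain a profile from one side only, so Lemma~\ref{lem:ratio} also applies.

\begin{theorem}\label{thm:add}
Problems $1|\Mode|C_{\max}$ and $1|\Mode|C_{\min}$ can be solved in polynomial time with additive error at most
\[
\min\bigl\{(2\log(n+1)+8)\,\pmax,\ \ \sigma,\ \ 2r\pmax\bigr\}.
\]
\end{theorem}

\begin{proof}
For $C_{\max}$, try each value of the largest selected tail and delete the modes with larger tails. Minimize $U$ subject to $W_x(t)+t\le U$ for all remaining tails $t$. By Lemma~\ref{lem:profile}(a), the best value is at most $C^*_{\max}$.

For $C_{\min}$, try each value of the smallest selected span and delete the modes with smaller spans. Maximize $L$ subject to $V_x(t)+t\ge L$ for all remaining spans $t$. By Lemma~\ref{lem:profile}(c), the best value is at least $C^*_{\min}$.

Order the modes by non-increasing tail or span, respectively. Round with each of Lemmas~\ref{lem:log}, \ref{lem:lists} and~\ref{lem:ratio}, using the first two as in Theorem~\ref{thm:spread}. Sequence as in Lemma~\ref{lem:profile}(d) or (e), and keep the best schedule. The three errors are at most $(2\log(n+1)+8)\pmax$, at most $\sigma$, and less than $2r\pmax+1$. Objective values are integers, so the last error is at most $2r\pmax$.
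\end{proof}

These bounds are weak if a few jobs are very long. To obtain an approximation scheme, we guess the approximate parameters of the long modes. The linear program then decides which jobs use them.

\begin{theorem}\label{thm:eptas}
For every $0<\eps\le1/2$, one can compute a schedule with $C_{\max}\le(1+\eps)C^*_{\max}$, and a schedule with $C_{\min}\ge(1-\eps)C^*_{\min}$. The running time is $2^{O(\eps^{-1}\log^2\eps^{-1})}$ times a fixed polynomial in the input size.
\end{theorem}

\begin{proof}
It suffices to obtain the factors $1\pm2\eps$. Choose an integer $K=O(\eps^{-1}\log\eps^{-1})$ with $2(\log(2K+1)+4)\le\eps K$. For an integer target $T\ge1$, put
\[
\theta=T/K,\qquad g=\eps T/(2K+1).
\]
A mode is \emph{long} if its processing time exceeds $\theta$, and \emph{short} otherwise. If the items are the short modes and their total load is at most $2T$, then Lemma~\ref{lem:log} with $P=\theta$ has error at most $\eps T$.

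\medskip\noindent\emph{The test for $C_{\max}$.}
Delete all modes with span above $T$. Round the processing time and the tail of each long mode down to multiples of $g$, and call the resulting pair its \emph{type}. Enumerate all multisets of at most $K$ types. For each multiset, create one slot per member, and link a job to a slot if it has a long mode of that type. The items are the short modes, ordered by non-increasing tail.

Let $\widetilde W(t)$ be the load of the items with tail at least $t$, plus the rounded processing times of the slots with rounded tail at least $t$. We look for a solution satisfying
\begin{equation}\label{eq:cmax}
\widetilde W(t)+t\le T\qquad(0\le t\le T).
\end{equation}
This is a linear program, since only $t=0$ and the tails of items and slots need to be checked.

Suppose $C^*_{\max}\le T$. An optimal schedule uses at most $K$ long modes. It satisfies $W(t)+t\le T$ on $[0,T]$, by Lemma~\ref{lem:profile}(a) up to its largest tail and trivially beyond. Rounding down does not increase the profile. So one of the programs is feasible.

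Conversely, take a solution of any of the programs. Its items have load at most $T$, by \eqref{eq:cmax} at $t=0$. Lemma~\ref{lem:log} gives an integral solution that violates \eqref{eq:cmax} by at most $\eps T$. Give each job placed in a slot a long mode of the slot's type, and call the resulting assignment $y$. For a selected tail $t$, put $t'=\max\{t-g,0\}$. Then
\[
W_y(t)+t\le\widetilde W(t')+t'+(K+1)g\le(1+2\eps)T .
\]
By Lemma~\ref{lem:profile}(d), we obtain a schedule of makespan at most $(1+2\eps)T$.

\medskip\noindent\emph{The test for $C_{\min}$.}
Try each value $e^-$ of the smallest selected span. Delete the modes with smaller spans, and skip $e^-$ if some job loses all its modes. Treat a mode as a pair of a processing time and a span, and cap both numbers at $T$. Give each job an extra \emph{null} item with size and span zero. Round both numbers of each long mode \emph{up} to multiples of $g$ to obtain its type. Enumerate all multisets of at most $2K$ types, and create slots and links as before. The items are the short modes and the null items, ordered by non-increasing span.

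Let $\widetilde V(t)$ be the load of the items with capped span above $t$, plus the rounded processing times of the slots with rounded span above $t$. We look for a solution whose items have total load at most $2T$ and which satisfies
\begin{equation}\label{eq:cmin}
\widetilde V(t)+t\ge T\qquad(t\ge e^-).
\end{equation}
Only $t=e^-$ and the larger spans of items and slots need to be checked.

Suppose $C^*_{\min}\ge T$, and let $e^-$ be the smallest span in an optimal schedule. By Lemma~\ref{lem:profile}(c), this schedule satisfies $V(t)+t\ge T$ for all $t\ge e^-$. Cap its modes and list its jobs by non-increasing span. Move to its null item every job whose predecessors have total capped processing time at least $T$. For $t<T$, the value $V(t)$ is now either unchanged or at least $T$. For $t\ge T$ the inequality is trivial. The total load is now less than $2T$, so at most $2K$ long modes remain in use. Rounding up does not decrease the profile. So one of the programs is feasible.

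Conversely, round a solution of any of the programs by Lemma~\ref{lem:log}. Give each job in a slot a long mode of the slot's type, and each job on a null item any of its undeleted modes. The resulting assignment $y$ satisfies, for all $t\ge e^-$,
\[
V_y(t)+t\ge\widetilde V(t+g)+(t+g)-(2K+1)g\ge(1-2\eps)T .
\]
All selected spans are at least $e^-$. By Lemma~\ref{lem:profile}(e), we obtain a schedule with $C_{\min}\ge(1-2\eps)T$.

\medskip\noindent\emph{Search and running time.}
Both optima are integers between $0$ and $Z=n\pmax+\max_{i,j}q_{ij}$. The case $C^*_{\max}=0$ can be checked directly. Otherwise, bisection finds a target $T$ at which the first test succeeds, and such that $T=1$ or the test fails at $T-1$. Then $T\le C^*_{\max}$.

For $C_{\min}$, count $T=0$ as a success with any schedule. Bisection finds a successful $T$ such that $T=Z$ or the test fails at $T+1$. Then $T\ge C^*_{\min}$.

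There are $O((K/\eps)^2)$ types in each test. The number of multisets is therefore $2^{O(K\log(K/\eps))}=2^{O(\eps^{-1}\log^2\eps^{-1})}$.
\end{proof}

\section{Hardness with two modes}\label{sec:hard}

Both reductions start from \textsc{Exact Cover}: given a family of subsets of a finite ground set, is there a subfamily that contains each element exactly once?

\subsection{Problem $1|\Mode,\delta=2|D_{\max}$}

We first show that the additive term in Theorem~\ref{thm:spread} cannot be avoided.

\begin{theorem}\label{thm:zero}
Deciding whether $D^*_{\max}=0$ is strongly NP-complete, even if $\delta=2$ and all processing times lie in $\{0,1,3\}$. Hence, unless P\,=\,NP, no polynomial-time algorithm guarantees $D_{\max}\le\alpha D^*_{\max}+\beta\pmax$ with $\beta<1/3$, for any factor $\alpha$.
\end{theorem}

\begin{proof}
Membership in NP is clear. \textsc{Exact Cover} is NP-complete for sets of size three \citep{GJ}. Divide an interval $[0,T]$ into one block of length one for each element and one block of length three for each set. We describe a mode by an interval $[a,b]\subseteq[0,T]$, meaning $p=b-a$ and $q=T-b$.

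For each set $S$, create a \emph{set job} whose modes are the block of $S$ and $[0,0]$. For each $u\in S$, create a \emph{unit job} whose modes are the block of $u$ and its own third of the block of $S$. Add two single-mode jobs, $[0,0]$ and $[T,T]$.

If all jobs complete at the same time $C$, then each occupies its selected interval shifted by $C-T$. The machine is never idle between the two single-mode jobs, so the selected intervals of positive length tile $[0,T]$. Conversely, any such tiling gives a schedule in which all jobs complete at $T$.

In a tiling, a set job that uses its block sends its three unit jobs to their element blocks. If it does not use its block, all three unit jobs are needed to fill that block. Tilings therefore correspond to exact covers.

On a yes-instance, an algorithm with the stated guarantee would return an integral spread below one, and so would find an exact cover.
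\end{proof}

\subsection{Problems $1|\Mode,\delta=2|C_{\max}$ and $1|\Mode,\delta=2|C_{\min}$}

To bound the running time of approximation schemes, we encode an instance of size $N$ in a horizon of length $N\,\mathrm{polylog}\,N$. We use the following consequence of the ETH: satisfiability of 3-CNF formulas cannot be decided in time $2^{o(s)}$, where $s$ is the number of variables plus clauses \citep{IPZ}.

\begin{theorem}\label{thm:eth}
Minimizing $C_{\max}$ and maximizing $C_{\min}$ are strongly NP-hard for $\delta=2$. Moreover, there is a constant $c$ such that, unless the ETH fails, neither two-mode problem has an approximation scheme whose running time is $2^{O(\eps^{-1}/\log^{c}\eps^{-1})}$ times a fixed polynomial in the input size.
\end{theorem}

\begin{proof}
\emph{Step 1: a sparse exact cover instance.}
Take a 3-CNF formula. By the usual replacement of a variable by a cycle of equivalent copies, we may assume that each variable occurs at most three times. This increases the size by a constant factor.

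Create one element for each variable, each occurrence and each clause. For each variable and truth value, create a set consisting of the variable and the occurrences that this value makes false. For each clause and each nonempty set of its occurrences, create a set consisting of the clause and those occurrences.

An exact cover selects one value per variable, and must then select for each clause precisely its true occurrences. So an exact cover exists if and only if the formula is satisfiable. The incidence graph of sets and elements has maximum degree at most seven and no isolated vertex. Its number $N$ of vertices is linear in the size of the formula.

\medskip\noindent\emph{Step 2: prices.}
Let $h=\lceil\log N\rceil$, and give the vertices distinct codes $\lambda(v)\in\{0,1\}^h$. The graph is bipartite, so its edges can be properly colored with seven colors. Replace the edge between a set $S$ and an element $u$ by a directed path from $S$ to $u$, with nodes numbered $0,\dots,2h$. Label node $i$ with the word of length $2h$ whose first $i$ bits come from $\lambda(u)\lambda(u)$ and whose other bits come from $\lambda(S)\lambda(S)$.

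An original vertex $v$ receives the word $\lambda(v)\lambda(v)$ on all its paths. An inner node is determined by its word, its number $i$ and the color of its edge. Indeed, the word reveals $S$ if $i\le h$ and reveals $u$ if $i\ge h$, and the color then identifies the edge.

Assign the first $O(h)$ odd primes, without repetition, to the $2h$ bit positions and to the pairs (color, number). Let the \emph{price} $\phi(v)$ be the product of the primes of the 1-bits of $v$. If $v$ is an inner node, multiply also by the prime of its pair. The prices are distinct odd integers. The prime factorizations of adjacent nodes differ in at most three primes, and all primes are $h^{O(1)}$.

Let $M_v$ be twice the least common multiple of the prices of $v$ and its neighbors. As degrees are bounded,
\begin{equation}\label{eq:small}
\frac{M_v}{2\phi(w)}\ \text{ is a positive integer of value }h^{O(1)}\text{ whenever }w=v\text{ or }w\text{ is adjacent to }v.
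\end{equation}

\medskip\noindent\emph{Step 3: a network.}
For each node $v$, create two \emph{cells} $v^+$ and $v^-$, with prices $\phi(v^+)=\phi(v)$ and $\phi(v^-)=2\phi(v)$. All cell prices are distinct. For each path arc $w\to v$, create the network arcs $w^+\to v^+$ and $v^-\to w^-$, both of \emph{value} $M_v$.

For each node $v$ other than an element, let $d_v$ be the total value leaving $v^+$ minus the total value entering it. If $d_v>0$, add an arc $v^-\to v^+$ of value $d_v$. If $d_v<0$, add an arc $v^+\to v^-$ of value $-d_v$. At both cells of such a node, the entering and leaving values are now equal. Moreover, each of these cells has exactly one entering arc or exactly one leaving arc.

For each element $u$, put $b(u^+)=M_u$ and $b(u^-)=-M_u$. Put $b(z)=0$ at all other cells. Call a set $F$ of network arcs \emph{exact} if, at every cell $z$, the value of the arcs of $F$ entering $z$ minus the value of those leaving $z$ equals $b(z)$.

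At a cell of a non-element node, all values are positive and one of them is the sum of the others. The condition there holds if and only if $F$ contains all incident arcs or none. The arcs created for a set $S$ and its paths are connected through such cells, so an exact $F$ contains all of them or none. All arcs at the cells of an element $u$ have value $M_u$. The conditions there say that exactly one set containing $u$ is chosen. Thus an exact arc set exists if and only if an exact cover exists.

\medskip\noindent\emph{Step 4: jobs.}
Create one job for each network arc. Its two modes correspond to the two end cells of the arc. For an arc of value $\nu$, the mode at cell $z$ has processing time $\nu/\phi(z)$. By \eqref{eq:small}, this is a positive integer of value $h^{O(1)}$. Define the \emph{quota}
\[
B_z=\frac{(\text{total value of the arcs leaving }z)+b(z)}{\phi(z)} .
\]
It is a nonnegative integer of value $h^{O(1)}$. There are $O(Nh)$ cells, so $T=\sum_zB_z$ satisfies $T+\pmax\le N\log^{c_0}N$ for a constant $c_0$ and all large $N$.

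Given a mode assignment, let $X_z$ be the total processing time of the modes selected at $z$. Let $F$ be the set of arcs whose jobs select the head of the arc. Then $X_z=B_z$ for all $z$ if and only if $F$ is exact.

Each job contributes the value of its arc to $\sum_z\phi(z)X_z$, whichever mode it selects. Since $\sum_zb(z)=0$, every assignment satisfies $\sum_z\phi(z)(X_z-B_z)=0$. Number the cells $1,\dots,m$ by decreasing price, and put $\phi(m+1)=0$ and $E_\ell=\sum_{z\le\ell}(X_z-B_z)$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{\ell=1}^m\bigl(\phi(\ell)-\phi(\ell+1)\bigr)E_\ell=0 .
\end{equation}
All coefficients are positive. So if all $E_\ell\le0$, or if all $E_\ell\ge0$, then every quota is met exactly.

\medskip\noindent\emph{Step 5: tails for $C_{\max}$.}
Give every mode at cell $\ell$ the tail $\sum_{z>\ell}B_z$. If all quotas are met, processing the cells in order gives $C_{\max}\le T$.

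Conversely, suppose $C_{\max}\le T$, and fix $\ell$. If no job selects a cell in $\{1,\dots,\ell\}$, then $E_\ell\le0$. Otherwise the last such job releases the machine no earlier than $\sum_{z\le\ell}X_z$, and its tail is at least $\sum_{z>\ell}B_z$. Again $E_\ell\le0$. By \eqref{eq:abel}, all quotas are met.

\medskip\noindent\emph{Step 6: tails for $C_{\min}$.}
For $\ell=1,\dots,m+1$, put $e_\ell=\pmax+\sum_{z\ge\ell}B_z$. Give a mode of processing time $p$ at cell $\ell$ the tail $e_\ell-p\ge0$. For each $\ell\le m+1$, add a single-mode job $(0,e_\ell)$ and regard it as placed at cell $\ell$. If all quotas are met, processing the cells in order gives $C_{\min}\ge T+\pmax$.

Conversely, suppose $C_{\min}\ge T+\pmax$, and fix $\ell\le m$. The first job placed at a cell beyond $\ell$ starts by time $\sum_{z\le\ell}X_z$, and its span is at most $e_{\ell+1}$. Hence $E_\ell\ge0$. By \eqref{eq:abel}, all quotas are met.

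\medskip\noindent\emph{Step 7: conclusion.}
The formula is satisfiable if and only if $C^*_{\max}\le T$ in the first instance, and if and only if $C^*_{\min}\ge T+\pmax$ in the second. Both instances are constructed in polynomial time. The prices are not part of them, and all their numbers are at most $T+\pmax$. This proves strong NP-hardness.

Objective values are integers, so an approximation scheme with $\eps=1/(2N\log^{c_0}N)$ decides satisfiability. With $c=c_0+1$, the stated running time would be $2^{O(N/\log N)}$, contradicting the ETH.
\end{proof}

\section{Conclusion}\label{sec:conc}

The three objectives are all strongly NP-hard with two modes, but they differ in approximability. The latest and the earliest completion time admit approximation schemes whose exponent is, under the ETH, optimal up to polylogarithmic factors. The spread admits no approximation ratio unless P\,=\,NP, although it has an FPTAS when the sequence is prescribed. For bounded processing times, a schedule within an additive constant of the best possible synchronization can still be computed in polynomial time, however many jobs there are.

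The following questions remain open.
\begin{itemize}
\item Is additive error $O(\pmax)$ achievable on all instances? For the spread, our general upper and lower bounds differ by a factor $O(\log n)$.
\item Can the bound $\pmax^2+2\pmax$ be replaced by one that is nearly linear in $\pmax$ and still independent of $n$?
\item Which of the guarantees extend to parallel machines that may not idle?
\end{itemize}

\end{document}
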